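# Dynamic Teaching with Few Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher in a Markov Decision Process can show a model much faster by changing policies than by demonstrating a static one. We ask how many policies it needs. For teachers that switch among $m$ stationary policies and remember only which one is in use, we prove that the worst-case slowdown in an $n$-state environment is $n^{1/(2m-1)}$, up to logarithmic factors. The comparison is with an optimal teacher that remembers everything. Thus one policy loses a factor of $n$, two lose $n^{1/3}$, and $\Theta(\log n/\log\log n)$ are necessary and sufficient for a polylogarithmic loss.

## 1 Introduction

Walsh and Goschin [2012] distinguished teachers that repeat a static policy from *dynamic* teachers, which use different policies for different parts of a lesson. Their sequential teaching dimension optimizes over all history-dependent behavior, so it does not say how dynamic a good teacher must be. Consider a guide showing a visitor a long corridor. If the guide's choices depend only on where she stands, she cannot tell going from coming back, and the round trip takes quadratic time. Two policies, "walk out" and "walk back", solve the problem. But suppose she is occasionally diverted into a side corridor that needs the same two policies. When she emerges, she may no longer know which way she was heading.

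In this paper, we determine what each additional policy is worth. We consider teaching a model by executing each state-action pair a prescribed number of times and returning to the start. In every $n$-state Markov Decision Process (MDP), $m$ policies suffice to come within a factor $\tilde O(n^{1/(2m-1)})$ of the optimal expected time (Theorem 1). In a domain of nested corridors, no teacher with $m$ policies does better by more than logarithmic factors (Theorem 2).

The exponent has a simple reading. For a teacher willing to be $K$ times slower than optimal, the first policy handles about $K$ states, and each further policy multiplies this number by $K^2$.

## 2 Alternate Approaches

Walsh and Goschin [2012] show that optimal teaching in an MDP is NP-hard and propose a greedy tour. Nawaz and Ornik [2022] compute optimal policies for visiting a set of targets, using exponentially many memory states. Haslegrave et al. [2020] prove PSPACE-completeness for a related cover time problem. These works concern computation rather than the teacher's memory.

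At the other extreme, static teachers are Markov chains. Ikeda et al. [2009] study how fast a well-chosen chain can cover a graph, and show that every chain on a path has quadratic maximum hitting time. The lower bound for $m=1$ is essentially theirs.

Extra memory is known to speed up the mixing of Markov chains through *lifting* [Diaconis et al., 2000; Chen et al., 1999]. Our teachers are lifted chains, and like Chen et al. we build them from flows. Their construction gives each flow path its own copies of the states, whereas we have only $m$ copies in total.

The closest trade-off we know is that of Rohwedder and Zenklusen [2026] for maximizing a submodular reward in an MDP. They relate the approximation ratio to the number of previously visited vertices on which a policy conditions. Storing even one vertex can require $n$ memory states, so our question arises at a much smaller scale. We know of no earlier tight bound for our problem for any fixed $m\ge2$.

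## 3 Teachers and Lessons

We consider a finite MDP with state set $X$, $|X|=n\ge2$, transition function $T(s'|s,a)$ and start state $s_0$. The teacher knows the MDP.

**Definition 1.** *A* lesson *assigns an integer quota $b(s,a)\ge0$ to each state-action pair. We let $k\ge1$ be the number of nonzero quotas and call a state with a nonzero quota a* target. *A trajectory* finishes *when all quotas have been met and it is at $s_0$. The optimal expected finishing time over all history-dependent policies is $\mathrm{OPT}$, which we assume is finite.*

Intuitively, the quotas are the teaching set. Taking $b\equiv1$ teaches a deterministic tabular model. Quotas given by Hoeffding's inequality teach a noisy one, as in the noisy teaching dimension of Walsh and Goschin. Requiring a return to $s_0$ adds at most the diameter of the MDP to the optimum.

**Definition 2.** *An* $m$-policy teacher *has stationary randomized policies $\pi_0,\dots,\pi_{m-1}$, a distribution for its initial index, and a switching rule $U$. In state $s$ with index $i$, it plays $a\sim\pi_i(\cdot|s)$, observes $s'$, and draws its next index from $U(\cdot|i,s,a,s')$. The infimum of the expected finishing times of such teachers is $\mathrm{OPT}_m$.*

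These are the randomized finite-state controllers with $m$ memory states. They have no clock, and counting the samples is left to the learner. All constants in $O(\cdot)$ below are absolute.

## 4 Teaching with $m$ Policies

We now build a teacher with one wandering policy and $m-1$ express policies. Each express policy connects the remaining targets to a smaller set of representatives, a scheme reminiscent of Frieze et al. [1982].

### 4.1 Flows, Lanes and Resistances

A *flow* is a nonnegative function $y$ on state-action pairs. We write
$$|y|=\sum_{s,a}y(s,a),\qquad y(s,s')=\sum_a y(s,a)T(s'|s,a),\qquad \operatorname{div}y(s)=\sum_{s'}\big(y(s,s')-y(s',s)\big).$$
A *circulation* is a flow with zero divergence.

**Definition 3.** *A* lane *$(R,\sigma,y)$ consists of an exit set $R\subseteq X$, a source $\sigma:X\to[0,\infty)$ and a flow $y$. Both $\sigma$ and $y$ vanish at states of $R$, and $\operatorname{div}y=\sigma$ outside $R$. The lane's policy chooses actions in proportion to $y(s,\cdot)$ until it reaches $R$. We let $h(s,r)$ be the probability that it exits at $r$ when started at $s$, with $h(r,r)=1$ for $r\in R$.*

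Iterating the equation $\operatorname{div}y=\sigma$ shows that the occupancy $\hat y$ of this policy, started from $\sigma$, is at most $y$. Hence the policy exits almost surely, and its $\sigma$-weighted expected duration is at most $|y|$. The flow $y-\hat y$ has zero divergence outside $R$ and nonpositive divergence on $R$. Divergences sum to zero, so it is a circulation. Therefore
$$\sum_s\sigma(s)h(s,\cdot)=\sigma-\operatorname{div}y.\tag{1}$$

For a nonnegative matrix $w$, define
$$\mathcal E_w(f)=\sum_{s,s'}w(s,s')(f(s)-f(s'))^2,\qquad \mathrm{Res}_w(v,B)^{-1}=\min\{\mathcal E_w(f):f(v)=1,\ f|_B=0\},$$
with $\mathrm{Res}_w(v,B)=0$ for $v\in B$. This is effective resistance for the conductances $w(s,s')+w(s',s)$. We use four facts. The first two are classical [Lyons and Peres, 2016].

* **(R1)** Resistance between points is a metric, possibly taking the value $\infty$.
* **(R2)** (Foster's theorem) On $n$ points, $\sum_{w(s,s')>0}w(s,s')\mathrm{Res}_w(s,s')\le n-1$.
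* **(R3)** $\mathrm{Res}_w(v,s_0)\le \mathrm{Res}_w(v,B)+\max_{r\in B}\mathrm{Res}_w(r,s_0)$.
* **(R4)** In any metric, suppose a walk from $s_0$ of length $\Lambda$ visits all of $V$. For each $a>0$ there is $V'\subseteq V\setminus\{s_0\}$ with $|V'|\le\Lambda/a$ such that every point of $V$ is within $a$ of $V'\cup\{s_0\}$.

For (R3), assume the right side is finite and let $a$ be the maximum. Let $f$ be the voltage of a unit current from $v$ to $s_0$, with $f(s_0)=0$ and $f(v)=\mathrm{Res}_w(v,s_0)$. Reciprocity and the maximum principle give $f\le a$ on $B$. If $f(v)>a$, then $\tilde f=(f-a)_+$ vanishes on $B$ and $\mathcal E_w(\tilde f)\le\sum w\,\Delta f\,\Delta\tilde f=\tilde f(v)$. Thus $\mathrm{Res}_w(v,B)\ge f(v)-a$. For (R4), follow the walk and select each point of $V$ that is farther than $a$ from $s_0$ and from all earlier selections.

### 4.2 From Resistance to Teaching Time

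The next lemma turns lanes into a teacher. It uses the familiar comparison between a chain and its symmetrization (see Gaudillière and Landim [2014]).

**Lemma 1.** *Let $(R_j,\sigma_j,y_j)$, $1\le j<m$, be lanes. Let $z\ge b$ be a flow with $\sum_a z(s_0,a)\ge1$ such that $z+\sum_jy_j$ is a circulation, of total mass $M$. Put*
$$w(s,s')=z(s,s')+\sum_j\sigma_j(s)h_j(s,s').$$
*If $\mathrm{Res}_w(v,s_0)\le D$ for every target $v$, then $\mathrm{OPT}_m=O((1+D)M\log 2k)$.*

*Proof.* Let $\pi_0$ choose actions in proportion to $z$, and let $\pi_j$ be the policy of lane $j$. Call the teacher *free* at the start, after each step of $\pi_0$, and when $\pi_j$ reaches $R_j$. Write $w(s)=\sum_{s'}w(s,s')$. A free teacher at $s$ selects index $j\ge1$ with probability $\sigma_j(s)/w(s)$, and index $0$ otherwise. A teacher that is not free keeps its index.

The free positions form a Markov chain with kernel $P(s,s')=w(s,s')/w(s)$. By (1), $w(\cdot)$ is an invariant measure. Since the resistances are finite, all targets lie in the recurrent class of $s_0$. An excursion of this chain from $s_0$ takes at most $M/w(s_0)$ MDP steps in expectation.

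Fix $(v,a)$ with a nonzero quota, and put $\zeta=z(v,a)\ge1$. Let $\xi$ count the executions of $(v,a)$ by $\pi_0$ in one excursion, so $\mathbb E\xi=\zeta/w(s_0)$. If $v\ne s_0$, let $f(s)$ be the probability that the chain hits $v$ before $s_0$ from $s$. By invariance,
$$1/D\le\mathcal E_w(f)=2\sum_sw(s)f(s)\big(f(s)-Pf(s)\big)=2w(v)\big(1-Pf(v)\big).$$
So, from any state, the chain visits $v$ at most $2w(v)D$ times in expectation before reaching $s_0$. These visits give at most $2\zeta D$ expected executions. It follows that $\mathbb E\xi^2\le(1+4\zeta D)\mathbb E\xi$. This also holds for $v=s_0$, where $\xi\le1$.

In a block of $\lceil32w(s_0)(1+D)\rceil$ excursions, the expected count is at least $32\zeta(1+D)\ge2b(v,a)$. By Chebyshev's inequality, the block meets this quota with probability at least $1/2$. Blocks are independent, so $O(\log2k)$ blocks suffice in expectation for all quotas. Each ends at $s_0$ and has expected duration $O((1+D)M)$. Wald's identity completes the proof. □

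### 4.3 Gathering Targets

Fix a history-dependent teacher with finishing time $\tau$ and $\mathbb E\tau\le2\,\mathrm{OPT}$. We call its random trajectory $S_0,A_0,\dots,S_\tau$ *the tour*. Its expected occupancy $\omega$ is a circulation with $\omega\ge b$ and $|\omega|\le2\,\mathrm{OPT}$. We delete all states and actions that the tour almost surely avoids.

Given $R\ni s_0$, a *gap* is a maximal interval of times with $S_t\notin R$. We obtain lanes by placing weights on the tour and carrying them to the end of their gaps.

**Lemma 2.** *Let $\alpha_t\ge0$ be determined by the history up to and including $A_t$, and vanish when $S_t\in R$. If the weights in each gap sum to at most $B$, there is a lane $(R,\sigma,y)$ with $y\le B\omega$ and $\sigma(s)=\mathbb E\sum_{t<\tau}\alpha_t\mathbf 1[S_t=s]$.*

*Proof.* Let $\bar\alpha_t$ be the weight placed in the current gap up to and including time $t$, or $0$ if $S_t\in R$. Set $y(s,a)=\mathbb E\sum_{t<\tau}\bar\alpha_t\mathbf 1[S_t=s,A_t=a]$. Since $\bar\alpha_t$ is known before the transition, the inflow at $s$ is $\mathbb E\sum_{t<\tau}\bar\alpha_t\mathbf 1[S_{t+1}=s]$. Outside $R$ we have $\bar\alpha_t=\bar\alpha_{t-1}+\alpha_t$, and $S_0,S_\tau\in R$. So outflow minus inflow equals $\sigma$ there. □

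From now on $K\ge2$ and $B=\lceil8K\ln(16K^2)\rceil$.

**Lemma 3.** *For any set $V$ of targets other than $s_0$, there are $R_0,Y\subseteq V$ with $|R_0|\le|V|/(2K)$ and $|Y|\le|V|/(2K^2)$, and a lane $(R,\sigma,y)$ with $R=R_0\cup\{s_0\}$, such that*
$$\sigma\ge\tfrac12\text{ on }V\setminus(R\cup Y),\qquad \omega\le y\le(B+1)\omega\text{ outside }R.$$

*Proof.* Put each element of $V$ in $R_0$ with probability $1/(8K)$, independently of each other and of the tour. Place a unit weight at the start of each gap, which ensures $y\ge\omega$ outside $R$. Place another at the first visit to each $v\in V\setminus R$, unless the current gap already contains $B$ first visits to elements of $V$. In that case we say $v$ is *missed*.

If $v$ is missed, its $B$ predecessors in the order of first visits to $V$ all lie outside $R_0$. This has probability at most $1/(16K^2)$. By two applications of Markov's inequality, some $R_0$ has size at most $|V|/(2K)$ and gives at most $|V|/(4K^2)$ misses in expectation. For this $R_0$, let $Y$ contain the targets missed with probability above $1/2$, and apply Lemma 2. □

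### 4.4 Using a Lane Twice

Lemma 3 reduces the number of targets by a factor $K$. We now gain a second factor $K$ from the same policy. Intuitively, a lane divides the states into basins, one for each exit. Placing sources on both sides of a boundary between basins connects the two exits. However, the new flow changes the policy and moves the boundaries, so we look for a fixed point.

**Lemma 4.** *Let $(R,\sigma,y)$ be the lane of Lemma 3. There are a lane $(R,\sigma^+,y^+)$ with $\sigma^+\ge\sigma$ and $y^+\le y+3K\omega$, and a set $R'\subseteq R_0$ with $|R'|\le|R_0|/K$, with the following property. If $w(s,s')\ge K\omega(s,s')+\sigma^+(s)h^+(s,s')$ for all $s,s'$, then*
$$\mathrm{Res}_w(r,R'\cup\{s_0\})\le48(1+\ln n)\quad\text{for all }r\in R.$$

*Proof.* Let $\rho=|R_0|$. We may assume $\rho\ge1$.

*The fixed point.* For a matrix $\beta$ on $X$, put $\sigma_\beta(s)=\sum_{s'}(\beta(s,s')+\beta(s',s))$ outside $R$ and $\sigma_\beta=0$ on $R$. Let $\mathcal B$ be the set of pairs $(\beta,y_1)$ such that $0\le\beta(s,s')\le\omega(s,s')$, $y_1\le3\omega$, and $(R,\sigma_\beta,y_1)$ is a lane. This is a compact convex set containing $0$.

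A point of $\mathcal B$ determines the lane with $\sigma^+=\sigma+K\sigma_\beta$ and $y^+=y+Ky_1$. Since $y^+\ge\omega$ outside $R$, its policy reaches $R$ from every state, and $h^+$ depends continuously on the point. On $R$, define
$$\gamma(r,r')=\sum_{s,s'}\beta(s,s')h^+(s,r)h^+(s',r'),\qquad d=\min(\mathrm{Res}_\gamma,5\rho).$$
Effective conductance is continuous in $\gamma$, so $d$ is continuous too. Map the point to the set of $(\beta',y_1')\in\mathcal B$ that maximize the linear function
$$\mathrm{Gain}(\beta')=\sum_{s,s',r,r'}\beta'(s,s')h^+(s,r)h^+(s',r')\,d(r,r').$$
This correspondence has a closed graph and nonempty convex values, so it has a fixed point [Kakutani, 1941]. We work at that point. By (R2),
$$\mathrm{Gain}(\beta')\le\mathrm{Gain}(\beta)\le\rho\quad\text{for all }(\beta',y_1')\in\mathcal B.\tag{2}$$

*Counting clusters.* For $\lambda>0$, join $r,r'\in R$ when $d(r,r')<\lambda$, and let $N(\lambda)$ be the number of components. We claim that $N(\lambda)\le8\rho/\lambda$ whenever $N(\lambda)\ge2$.

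Say a time $t<\tau$ *belongs* to a component $C$ if the latest visit to $R$ at or before $t$ was in $C$. Such a time is a *departure* if
$$h^+(S_t,C)\ge\tfrac12>h^+(S_{t+1},C).$$
The tour is closed and visits all of $R$. Hence some visit to $C$ has its next visit to $R$ outside $C$, so every component has a departure.

Let $p_t$ be the probability that $t$ is a departure, given the history up to $A_t$. Call $t$ *active* if the earlier times belonging to its component include no departure and have $\sum p_u<1$. Each component has at most one active departure. The probability $a_C$ that $C$ has one is therefore the expected sum of $p_t$ over its active times. If $C$ has none, that sum is at least $1$. So $a_C\ge1-a_C$, that is, $a_C\ge1/2$.

Let $\beta'(s,s')\le\omega(s,s')$ be the expected number of active departures from $s$ to $s'$. Place weight $p_t$ at every active time and a unit weight one step after every active departure, omitting weights at states of $R$. All weights in a gap come from one component, so they sum to at most $3$. Their source is $\sigma_{\beta'}$, and Lemma 2 gives $y_1'$ with $(\beta',y_1')\in\mathcal B$.

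At a departure from $C$, independent draws from $h^+(S_t,\cdot)$ and $h^+(S_{t+1},\cdot)$ fall inside and outside $C$, respectively, with probability at least $1/4$. Thus $\mathrm{Gain}(\beta')\ge N(\lambda)\lambda/8$, and (2) proves the claim.

*Choosing representatives.* By the claim, a minimum spanning tree of $(R,d)$ has all edges of length at most $4\rho$, so $d=\mathrm{Res}_\gamma$ on its edges. Its total length is
$$\int_0^\infty(N(\lambda)-1)\,d\lambda\le\int_0^{4\rho}\min(\rho,8\rho/\lambda)\,d\lambda\le8\rho(1+\ln n).$$
Walk around this tree and apply (R4) to $\mathrm{Res}_\gamma$ with $a=16K(1+\ln n)$. This gives $R'$ with $|R'|\le\rho/K$. Finally, sum the inequality
$$(f(r)-f(r'))^2\le3\big[(f(r)-f(s))^2+(f(s)-f(s'))^2+(f(s')-f(r'))^2\big]$$
with weights $\beta(s,s')h^+(s,r)h^+(s',r')$. We get $\mathcal E_\gamma(f|_R)\le(3/K)\mathcal E_w(f)$, so $\mathrm{Res}_w\le(3/K)\mathrm{Res}_\gamma$ on $R$. □

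### 4.5 The Upper Bound

**Theorem 1.** *For every lesson and every $m\ge1$,*
$$\mathrm{OPT}_m=O\big(m^2\,n^{1/(2m-1)}\log^2n\,\log2k\big)\cdot\mathrm{OPT}.$$

*Proof.* Let $K=\max(2,n^{1/(2m-1)})$. By (R2), the expected length of the tour in the metric $\mathrm{Res}_\omega$ is at most $n-1$. Apply (R4) to a realization of at most this length. We get a set $V_1$ of at most $(n-1)/K$ targets such that every target is within $\mathrm{Res}_\omega$-distance $K$ of $V_1\cup\{s_0\}$.

For $j=1,\dots,m-1$, apply Lemmas 3 and 4 to $V_j$. Let $y_j$ be the resulting flow $y^+$, and put $V_{j+1}=R'\cup Y$. Then $|V_{j+1}|\le|V_j|/K^2$, so $V_m$ is empty. Set
$$z=\big(K+(m-1)(B+1+3K)\big)\,\omega-\sum_jy_j\ \ge\ K\omega.$$
These flows satisfy the conditions of Lemma 1 with $M=O(mK\log K)\,\mathrm{OPT}$.

Let $D_j$ be the largest value of $\mathrm{Res}_w(v,s_0)$ over $v\in V_j\cup\{s_0\}$. For $v\in V_j\setminus(R\cup Y)$, lane $j$ alone gives $\mathrm{Res}_w(v,R)\le1/\sigma(v)\le2$. By Lemma 4 and (R3),
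$$D_j\le D_{j+1}+2+48(1+\ln n),\qquad D_m=0.$$
Since $w\ge K\omega$, every target has resistance at most $D_1+1=O(m\log n)$ to $s_0$. Lemma 1 gives the bound. □

## 5 An Example in the Slippery Comb Domain

We now show that the exponent cannot be improved. The idea is that a fast teacher must preserve its direction of travel whenever it slips into a side corridor. Inside that corridor it must preserve this information *and* a new direction of travel. We prove that each level of nesting uses up one more index.

### 5.1 The Domain

Given $n$ and $m$, let
$$\Gamma=\lceil C_0m^5\ln n\rceil,\qquad K=\lfloor n^{1/(2m-1)}/(1000\Gamma)\rfloor,$$
where $C_0$ is a large absolute constant. Assume for now that $K\ge1$. Put $\ell_1=\Gamma K$ and $\ell_j=\Gamma K^2$ for $2\le j\le m$.

A *spine* of level $j$ is a path with positions $0,\dots,\ell_j$. Position $0$ is its *root* and position $\ell_j$ is its *tip*. The state space is a tree, built as follows.

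* There are $500$ spines of level $m$, all with root $s_0$.
* For $j\ge2$, each position $1\le x<\ell_j$ of a level-$j$ spine is the root of one level-$(j-1)$ spine, called the *tooth* at $x$.
* For $j=1$, the tooth at $x$ is the single state $x$, serving as both root and tip.

Let $n_j$ be the number of edges of level $j$. Then $n_{j-1}\ge n_j\ell_{j-1}/2$, and the number of states is at most $2n_1\le1000\Gamma^mK^{2m-1}\le n$.

There is one action for each edge and direction, and every quota is $1$. An action of level $j$ succeeds with probability $n_j/n_1$ and otherwise leaves the state unchanged. We call a success a *move*. A move toward a position $1\le x<\ell_j$ *slips* with probability $q_j$, landing at the tip of the tooth at $x$. We take $q_j=1/(100K)$ for $j\ge2$ and $q_1=1$, since slips at level $1$ have no effect.

An unrestricted teacher can traverse the tree depth first, walking back from the tip after each slip. Its expected time to cross a level-$j$ edge is at most $t_j$, where $t_1=1$ and $t_j=n_1/n_j+q_j\ell_{j-1}t_{j-1}$. By induction $t_j\le2n_1/n_j$, and so
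$$\mathrm{OPT}\le4mn_1.\tag{3}$$

### 5.2 Carrying Messages

Let $H=\lfloor Kn_1/(100m)\rfloor\le n^2$. In this subsection we suppose that some $m$-policy teacher visits every tip within $H$ steps with probability at least $1/2$. We also suppose that it gives positive probability to every action and every next index, so its state-index chain is irreducible.

An edge is *busy* if the expected number of moves along it in the first $H$ steps exceeds $K$. The *body* of a spine consists of its non-root positions and all their descendants. A spine is *quiet* if two conditions hold:

* The teacher is in its body at time $H$ with probability at most $1/48$.
* The expected number of slips onto its tip in the first $H$ steps is at most $1/50$.

**Definition 4.** *A spine or tooth* carries $d$ messages *if there are distributions $\iota_1,\dots,\iota_d$ on indices and a decoder from indices to $\{1,\dots,d\}$ with the following property. Started at the tip with an index drawn from $\iota_c$, the teacher first reaches the root with an index decoded as $c$ with probability at least $3/4$.*

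Every spine carries one message. The decoder must be onto, so $d\le m$.

**Lemma 5.** *Suppose a quiet spine of level $j$ carries $d$ messages. For all but a fraction $1/(10m)$ of the positions $1\le x<\ell_j$, either the edge $\{x-1,x\}$ is busy or the tooth at $x$ carries $d+1$ messages.*

*Proof.* Write $\ell=\ell_j$, $q=q_j$ and $\delta=1/24$. We find $d+1$ independent quantities that barely change at a typical position, and then decode messages from them.

*Step 1: the chain of moves.* The *type* $e$ of a move on this spine records its starting position (tail), its intended destination (head), and the index in use. If its head is $x\ge1$, the next move on this spine, its *successor*, has tail $x$. The successor's type has a law $p(e,\cdot)$ depending only on $e$. At most $2m$ types have a given head. For a measure $\eta$ and a function $\psi$ on types, put
$$E^\eta_x(\psi)=\sum_{\mathrm{head}(e)=x}\eta(e)\sum_{e'}p(e,e')\big(\psi(e')-\psi(e)\big)^2.$$

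Let $\nu(e)$ be the expected number of moves of type $e$ in the first $H$ steps. On types with tail at least $1$, the measures $\nu$ and $\nu p$ differ for only two reasons. First, one successor may occur after the first $H$ steps, which requires being in the body at time $H$. Second, the first move after a slip onto the tip is not a successor, and it has tail $\ell$. Since the spine is quiet, the total discrepancy is at most $\delta$. Moreover $\nu\le\nu p$ on types with tails $1,\dots,\ell-1$.

Define the flux
$$J_x(\psi)=\sum_{e:\,x-1\to x}\nu(e)\psi(e)-\sum_{e:\,x\to x-1}\nu(e)\psi(e).$$
Comparing the types with head at least $x$ to those with tail at least $x$ gives, for $1\le x\le\ell$,
$$\Big|J_x(\psi)+\sum_{\mathrm{head}(e)\ge x}\nu(e)\,(p\psi-\psi)(e)\Big|\le\delta\|\psi\|_\infty.\tag{4}$$

Let $\mu_c(e)$ be the expected number of moves of type $e$ on the trip from tip to root with message $c$. Put $\rho=\nu+\sum_c\mu_c$ and $E_x=E^\rho_x$.

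*Step 2: the conserved quantities.* Let $g_c(e)$ be the probability, given a move of type $e$, that the next arrival at the root is decoded as $c$. Let $\phi(e)$ be the probability that the chain of moves starting with $e$ has head $\ell$ before head $0$. For $(u,\lambda)\in\mathbb R^d\times\mathbb R$, set
$$G=\sum_cu_cg_c,\qquad F=G+\lambda\phi.$$
Then $|G|\le\|u\|_\infty$, and $pG=G$ at all heads $x\ge1$. Also $p\phi=\phi$ at heads $1,\dots,\ell-1$, while $\phi=1$ at head $\ell$.

Along each message trip, $G$ is a bounded martingale and $\phi$ is a $[0,1]$-valued supermartingale. Hence
$$\sum_xE^{\mu_c}_x(G)\le\|u\|_\infty^2,\qquad\sum_xE^{\mu_c}_x(\phi)\le2.\tag{5}$$

Let $N=\sum_{\mathrm{head}(e)=\ell}\nu(e)(1-p\phi(e))$. This is the expected number of moves to the tip, in the first $H$ steps, after which the root is reached before the tip is reached again. With probability at least $1/2-\delta$, the tip is visited in those steps, no slip lands on it, and the teacher ends outside the body. So $N\ge1/4$.

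Taking $\psi=\phi^2$ in (4) gives $|J_x(\phi^2)+\sum_{x'\ge x}E^\nu_{x'}(\phi)-2N|\le\delta$. Since $\phi=0$ at head $0$, we have $J_1(\phi^2)\ge0$. It follows that
$$\sum_xE^\nu_x(\phi)\le2N+\delta,\qquad\text{and then}\qquad-J_x(\phi^2)\le2\delta\ \text{ for all }x.\tag{6}$$

*Step 3: independence at an edge that is not busy.* Fix such an edge $\{x-1,x\}$. Let $W=\sum\rho(e)F(e)^2$, summed over the types along this edge in both directions. By Cauchy–Schwarz,
$$|J_x(F)|\le\sqrt{KW},\qquad|J_x(F\phi)|\le\sqrt{KW},\qquad|J_x(F^2)|\le W.$$

Choose $c$ with $|u_c|=\|u\|_\infty$, and let $e$ be the type of the first move from $x$ to $x-1$ on the trip with message $c$. Optional stopping and Definition 4 give $|\mathbb EG(e)|\ge\|u\|_\infty/2$, while $|\mathbb EF(e)|\le\sqrt W$. Thus $\|u\|_\infty\le2(\sqrt W+|\lambda|)$.

Taking $\psi=F$ in (4) now gives $|\lambda|N\le\sqrt{KW}+\delta(2\sqrt W+3|\lambda|)$. Since $3\delta\le N/2$, we obtain
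$$|\lambda|N\le3\sqrt{KW},\qquad|\lambda|\le12\sqrt{KW},\qquad\|u\|_\infty\le26\sqrt{KW}.\tag{7}$$

Next take $\psi=G^2=F^2-2\lambda F\phi+\lambda^2\phi^2$ in (4). By (6) and (7),
$$\sum_{x'\ge x}E^\nu_{x'}(G)\le W+2|\lambda|\sqrt{KW}+2\delta\lambda^2+\delta\|u\|_\infty^2=O(KW).$$
Let $Z_x$ be the positive semidefinite matrix with $u^\top Z_xu=\sum_{x'\ge x}E_{x'}(G)$. Adding (5), we have
$$u^\top(I+Z_x)u=O(mKW).\tag{8}$$

*Step 4: little changes at a typical position.* We use the standard log-determinant potential. Let $\theta_x=\operatorname{tr}\big((I+Z_x)^{-1}(Z_x-Z_{x+1})\big)$. Then
$$E_x(G)\le\theta_x\,u^\top(I+Z_x)u,\qquad\theta_x\le\ln\det(I+Z_x)-\ln\det(I+Z_{x+1}).$$
Since $\nu$ has mass at most $H$, we have $Z_1\preceq(4H+m)I$, and so $\sum_x\theta_x=O(m\ln n)$. By (5) and (6), $\sum_xE_x(\phi)=O(N+m)=O(mN^2)$.

By Markov's inequality, all but a fraction $1/(10m)$ of the positions $1\le x<\ell$ satisfy
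$$\theta_x=O(m^2\ln n/\ell),\qquad E_x(\phi)=O(m^2N^2/\ell).$$
Fix such an $x$ with $\{x-1,x\}$ not busy. By (7) and (8), for all $(u,\lambda)$,
$$E_x(F)\le2E_x(G)+2\lambda^2E_x(\phi)\le\kappa W,\qquad\kappa=O(m^3K\ln n/\ell).$$
As $K/\ell\le100q/\Gamma$, a large enough $C_0$ ensures $\kappa\le q/(256m^2)$.

Let $Q(F)=\sum_{\mathrm{head}(e)=x}\rho(e)F(e)^2$. On types with tail $x$ we have $\rho\le\rho p$, so these types contribute at most $Q(F)+E_x(F)$ to $W$. Hence $W\le2Q(F)+E_x(F)$, which gives $W\le4Q(F)$. By (7), $Q$ is positive definite in $(u,\lambda)$. Furthermore,
$$E_x(F)\le\frac{q}{64m^2}\,Q(F).\tag{9}$$

*Step 5: decoding.* The vectors $\sqrt{\rho(e)}\,(g_1(e),\dots,g_d(e),\phi(e))$, over types with head $x$, span $\mathbb R^{d+1}$. As in the construction of barycentric spanners [Awerbuch and Kleinberg, 2008], choose $d+1$ of them with the largest absolute determinant. Number their types so that $0<\rho(e_1)\le\dots\le\rho(e_{d+1})$.

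Let $F_c$ be the function of the form $G+\lambda\phi$ with $F_c(e_{c'})=\mathbf 1[c=c']$. Cramer's rule gives $\rho(e)F_c(e)^2\le\rho(e_c)$ for every type $e$ with head $x$. So $Q(F_c)\le2m\rho(e_c)$, and (9) gives $E_x(F_c)\le q\rho(e_c)/(32m)$.

For the tooth at $x$, let $\iota'_{c'}$ be the law of the index just after a move of type $e_{c'}$ that slips. Let $o$ be the index on first reaching $x$ afterwards. Let $f_c(o)$ be the expected value of $F_c$ at the next move on our spine, starting from $x$ with index $o$. Jensen's inequality gives
$$\rho(e_{c'})\,q\;\mathbb E_{\iota'_{c'}}\big(f_c(o)-\mathbf 1[c=c']\big)^2\le E_x(F_c).$$
For $c\le c'$, the expectation is therefore at most $1/(32m)$. So $f_c(o)$ differs from $\mathbf 1[c=c']$ by $1/2$ or more with probability at most $1/(8m)$.

Decode $o$ as the least $c$ with $f_c(o)>1/2$, and arbitrarily if there is none. Message $c'$ is decoded incorrectly with probability at most $(d+1)/(8m)\le1/4$. □

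### 5.3 The Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $m\ge1$ and $n\ge2$, some lesson with at most $n$ states, at most $500$ actions per state and all quotas equal to $1$ has*
$$\mathrm{OPT}_m\ge\frac{c\,n^{1/(2m-1)}}{m^7\ln n}\cdot\mathrm{OPT}.$$

*Proof.* If $K=0$, the claimed ratio is at most $1$ for small $c$, and any lesson will do. Otherwise use the slippery comb, and suppose $\mathrm{OPT}_m<H/3$. Then some $m$-policy teacher visits every tip within $H$ steps with probability above $2/3$. Mixing its actions and switches with a small enough amount of uniform noise gives a teacher as in Section 5.2.

Choose a level-$m$ spine uniformly at random, then a uniform position $1\le x<\ell_m$ on it, then a uniform position on the tooth there, and so on down to level $1$. We bound the probabilities of three bad events.

1. *A chosen position touches a busy edge of its spine.* The expected number of level-$j$ moves in $H$ steps is at most $Hn_j/n_1\le Kn_j/(100m)$. So at most a fraction $1/(100m)$ of the level-$j$ edges are busy. This event has probability at most $4/(100m)$ per level, and $0.04$ in total.
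2. *The body of a chosen spine is occupied at time $H$ with probability above $1/48$.* Bodies of the same level are disjoint, so fewer than $48$ spines per level qualify. There are at least $500\cdot2^{m-j}$ spines of level $j$, so this event has probability at most $0.2$.
3. *A chosen level-$j$ spine is quiet and carries $m-j+1$ messages, but its chosen position is exceptional in Lemma 5.* This event has probability at most $0.1$.

Some sequence of choices avoids all three. Each tooth in it of level at least $1$ receives at most $2K/(100K)=1/50$ slips in expectation, and the level-$m$ spine receives none. So all the chosen spines are quiet.

The level-$m$ spine carries one message. Applying Lemma 5 at each of the $m$ levels shows that the final, single-state tooth carries $m+1$ messages, which is impossible. Hence $\mathrm{OPT}_m\ge H/3\ge Kn_1/(600m)$. By (3), $\mathrm{OPT}_m/\mathrm{OPT}\ge K/(2400m^2)$, and substituting the value of $K$ gives the bound. □

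For $m\le\log_2n$, Theorems 1 and 2 differ only by logarithmic factors. For larger $m$ we have $n^{1/(2m-1)}\le2$, and the teacher can ignore its extra policies. Thus, among lessons with polynomially many state-action pairs, the worst-case ratio is
$$\mathrm{OPT}_m/\mathrm{OPT}=\tilde\Theta\big(n^{1/(2m-1)}\big),$$
uniformly in $m$. It is polylogarithmic exactly when $m=\Omega(\log n/\log\log n)$.

## 6 Conclusions

We have characterized, up to logarithmic factors, the range of teachers between static demonstration and fully dynamic teaching. One bit of memory reduces the worst-case slowdown from $n$ to $n^{1/3}$. A polylogarithmic slowdown takes $(1+o(1))\log_2\log n$ bits, however large the quotas are.

Two questions remain. Theorem 1 is an existence result that uses a near-optimal tour and a fixed point, and we do not know whether its exponent can be reached in polynomial time. Also, our lower bound for $m\ge2$ relies on random slips, so deterministic environments may need fewer policies.
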